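# The Key Player Problem with Unknown Inertia and Damping: Resistance Centrality Is a Sharp Ceiling on Local Vulnerability in Linearized Passive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network of identical oscillators, the response to fast noise on one node is proportional to the inverse resistance centrality of that node, minus a Kirchhoff-index offset. Real oscillators are not identical, and their parameters are often unknown. We ask how vulnerable a node can become when only the network and a lower bound on the damping are known. For linearized dynamics with symmetric positive couplings, we prove that heterogeneity can at most cancel the offset. The inverse centrality bounds the response for all inertias, all dampings above the lower bound and all added passive linear controls. When inertia matrices may be nondiagonal, it is the exact worst case at every node of every network, and for uniform damping we find the worst case at each total inertia in closed form. When each device acts on a single node, the ceiling is approached if and only if the disturbed node ends a chain. It remains within a factor of two of the worst case at the least central node.

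## Introduction

As converters replace synchronous machines, the inertia and damping of a power grid vary from bus to bus and from hour to hour. An operator may therefore know the lines much better than the devices connected to them. A list of critical buses is most useful if it remains valid when those devices change.

Tyloo, Pagnier and Jacquod [1] defined the key players of an oscillator network as the nodes where noise causes the largest excursion from synchrony. They expressed this excursion through centralities [2] built from resistance distances [3]; see also Refs. [4,5]. Their centrality formulas assume identical inertia and damping. The underlying modal decomposition extends to machines with proportional parameters [6], and weak departures from that case have been treated perturbatively [7].

For arbitrary inertia and damping, the closest result we know is due to Poolla, Bolognani and Dörfler [8, Theorem 2]. They bound the response to white noise using the Kirchhoff index, the largest noise intensity and the smallest damping. That bound is the same for every disturbed node, so it cannot identify key players.

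Here we ask for the largest response that a given node can produce over all choices of devices. In the linearized theory, with passive devices that may couple different nodes, the answer is exactly its inverse resistance centrality. For a disturbance on one node, this improves the bound of Ref. [8] by a factor $n/2$ at a node of average inverse centrality, where $n$ is the number of nodes. We also determine the effect of limited total inertia, and the networks in which single-node devices suffice to approach the ceiling.

## The Model and Approach

We consider $n\ge2$ oscillators linearized about a synchronous state,

$$m_i\,\delta\ddot\theta_i+d_i\,\delta\dot\theta_i=\delta P_i-(L\,\delta\theta)_i .\tag{1}$$

The Laplacian $L$ has symmetric weights $b_{ij}\cos(\theta_i^{(0)}-\theta_j^{(0)})$, assumed positive on the edges of a connected graph. After a Laplace transform, $\delta\theta=H\,\delta P$ with

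$$H(s)=[L+sY(s)]^{-1},\tag{2}$$

where $Y=\mathrm{diag}(m_is+d_i)$ describes the devices.

We allow more general devices. Fix $d>0$. A real rational matrix $Y$ is *admissible* if it has no pole at $0$ or in $\mathrm{Re}\,s>0$, and

$$Y(s)+Y(s)^*\succeq 2d\,I\qquad(\mathrm{Re}\,s>0).\tag{3}$$

This describes a damping $d$ on each node together with a passive linear system. We call $Y$ *local* if it is diagonal. Equation (1) is local and admissible whenever $m_i\ge0$ and $d_i\ge d$. It remains so if first-order turbine controls $r_i/(1+T_is)$, with $r_i,T_i\ge0$, are added to the diagonal of $Y$.

Following Ref. [1], we disturb node $k$ by Ornstein–Uhlenbeck noise of variance $\delta P_0^2$ and correlation time $\tau_0$. Let $Q=I-\mathbf 1\mathbf 1^\top/n$ subtract the network average. The performance measures $\mathcal P_1$ and $\mathcal P_2$ are the stationary means of $\|Q\,\delta\theta\|^2$ and $\|Q\,\delta\dot\theta\|^2$. The noise has spectral density $2\delta P_0^2\tau_0/(1+\omega^2\tau_0^2)$, so

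$$\mathcal V(k):=\frac{d}{\delta P_0^2}\Big(\frac{\mathcal P_1}{\tau_0}+\tau_0\mathcal P_2\Big)=\frac d\pi\int_{-\infty}^{\infty}\|QH(i\omega)e_k\|^2\,d\omega\tag{4}$$

does not depend on $\tau_0$. We call $\mathcal V(k)$ the vulnerability of node $k$. It governs $\mathcal P_1$ for fast noise and $\mathcal P_2$ for slow noise.

The resistance distances, resistance centrality and Kirchhoff index are

$$\Omega_{ij}=(e_i-e_j)^\top L^\dagger(e_i-e_j),\qquad C_1^{-1}(k)=\frac1n\sum_j\Omega_{kj},\qquad K\!f=\sum_{i<j}\Omega_{ij}.$$

For $m_i=m$ and $d_i=d$, the formulas of Ref. [1] add up to

$$\mathcal V(k)=L^\dagger_{kk}=C_1^{-1}(k)-n^{-2}K\!f.\tag{5}$$

In general $L$ and $Y$ have no common eigenbasis. We use instead a sum rule for a scattering matrix, in the tradition of the Bode–Fano limits [9]. The new step is to replace one row of that matrix by the disturbance vector and take the determinant. This cancels the device-dependent term in the sum rule. All proofs are in the Supplementary Material.

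## Performance Measures with Heterogeneous Devices

Our main result is that no admissible device can do more than remove the last term of Eq. (5).

**Theorem 1.** *For every admissible $Y$ and every node $k$,*

$$\mathcal V(k)\le C_1^{-1}(k).\tag{6}$$

*In particular, at every correlation time,*

$$\mathcal P_1\le\frac{\delta P_0^2\,\tau_0}{d}\,C_1^{-1}(k),\qquad \mathcal P_2\le\frac{\delta P_0^2}{d\,\tau_0}\,C_1^{-1}(k).$$

In our notation, Ref. [8] gives $\mathcal V(k)\le n^{-1}\sum_{i<j}\Omega_{ij}$ for Eq. (1). Equation (6) keeps only the $n-1$ pairs that contain $k$.

A weighted version is useful when dampings differ widely. Replace $dI$ in Eq. (3) by $\mathrm{diag}(w_i)$, with $w_i>0$, and give node $i$ the weight $w_i$ in both the network average and the squared norms. The resulting measures satisfy

$$\frac{\mathcal P_1^{w}}{\tau_0}+\tau_0\mathcal P_2^{w}\le\delta P_0^2\,\frac{\sum_jw_j\Omega_{kj}}{\sum_jw_j}.\tag{7}$$

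Inertia alone can fill the gap between Eqs. (5) and (6). To state this, we allow nondiagonal inertia matrices, in which the force on one node depends on the acceleration of others.

**Theorem 2.** *Let $Y=sM+dI$, with $M$ real, symmetric and positive semidefinite, and let $\mathcal M=\sum_{ij}M_{ij}$ be the total inertia.*

*(a) For every network, node $k$ and $\mathcal M\ge0$, the supremum over such matrices of total inertia $\mathcal M$ is*

$$\sup_M\mathcal V(k)=C_1^{-1}(k)-\frac{K\!f}{n^2}\,\frac{d^2K\!f}{d^2K\!f+\mathcal M}.\tag{8}$$

*(b) For fixed $L$ and $d$, every diagonal $M$ with $m_k=0$ attains this value to first order as $\mathcal M\to0$:*

$$\mathcal V(k)=L^\dagger_{kk}+\mathcal M/(nd)^2+O(\mathcal M^2).$$

The worst case thus crosses over from Eq. (5) to the ceiling at total inertia $d^2K\!f$. Part (b) shows that a little inertia placed anywhere else makes node $k$ more vulnerable, at a rate that does not depend on where it is placed.

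## Worst-Case Ranking of Local Vulnerabilities

Letting $\mathcal M\to\infty$ in Eq. (8) and using Theorem 1 gives

$$\sup_{Y\ \mathrm{admissible}}\mathcal V(k)=C_1^{-1}(k).\tag{9}$$

The ranking WLRank$_1$ of Ref. [1], which orders nodes by $C_1$, is therefore exactly the ranking by worst-case vulnerability over admissible devices. The ranking for one particular heterogeneous system may be different.

Let $\mathcal W(k)$ be the supremum of $\mathcal V(k)$ over local admissible devices only.

**Theorem 3.** *One has $\mathcal W(k)=C_1^{-1}(k)$ if and only if the network is a chain, with arbitrary positive weights, and $k$ is one of its ends. In that case the ceiling is approached within Eq. (1), with $d_i=d$.*

On other networks little is lost at the nodes that matter most. Equations (5) and (6) give

$$L^\dagger_{kk}\le\mathcal W(k)\le L^\dagger_{kk}+n^{-2}K\!f,$$

and $n^{-2}K\!f$ is the average of $L^\dagger_{kk}$ over $k$. The least central node $k^*$ therefore satisfies

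$$\max_k\mathcal W(k)\le C_1^{-1}(k^*)\le2L^\dagger_{k^*k^*}\le2\,\mathcal W(k^*).\tag{10}$$

Heterogeneity can at most double the largest vulnerability of the homogeneous network with damping $d$. Theorem 3 with $n=2$ shows that this factor cannot be lowered.

The second ranking of Ref. [1] rests on a slow-noise value of $\mathcal P_1$ that is independent of $\tau_0$. No ceiling of that kind holds uniformly in the inertia. Indeed, the homogeneous formula of Ref. [1] tends to $\delta P_0^2\tau_0L^\dagger_{kk}/d$ as $m\to\infty$ at any fixed $\tau_0$.

## Conclusion

Within linearized dynamics, a node whose inverse resistance centrality lies below a chosen tolerance can be removed from a contingency list. This requires no knowledge of the devices beyond passivity and a damping floor. By Eq. (9), no better test is possible with that information alone.

The proofs rely on linearity and on symmetric couplings, so they do not cover large disturbances or lossy lines. The exact value of $\mathcal W(k)$ on a general network remains open.

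## References

1. M. Tyloo, L. Pagnier and Ph. Jacquod, *The key player problem in complex oscillator networks and electric power grids*, arXiv:1810.09694.
2. K. Stephenson and M. Zelen, Social Networks **11**, 1 (1989).
3. D. J. Klein and M. Randić, J. Math. Chem. **12**, 81 (1993).
4. T. Coletta, B. Bamieh and Ph. Jacquod, *Transient performance of electric power networks under colored noise*, arXiv:1807.09048.
5. M. Tyloo and Ph. Jacquod, *Global robustness vs. local vulnerabilities in complex synchronous networks*, arXiv:1905.03582.
6. F. Paganini and E. Mallada, IEEE Trans. Autom. Control **65**, 3007 (2020).
7. L. Pagnier and Ph. Jacquod, *Optimal placement of inertia and primary control: a matrix perturbation theory approach*, arXiv:1906.06922.
8. B. K. Poolla, S. Bolognani and F. Dörfler, *Optimal placement of virtual inertia in power grids*, arXiv:1510.01497.
9. R. M. Fano, J. Franklin Inst. **249**, 57 (1950).
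10. D. Sarason, *Sub-Hardy Hilbert Spaces in the Unit Disk* (Wiley, 1994).

---

# Supplementary Material

Replacing $Y(s)$ by $Y(s/d)/d$ reduces all statements to $d=1$. It leaves $\mathcal V$ unchanged and turns $M$ into $M/d^2$.

In the first two sections, $L$ may be any real positive semidefinite matrix whose kernel is spanned by a unit vector $u$, and $v$ may be any real vector. We write

$$Q=I-uu^\top,\qquad a=u^\top v,\qquad x=Qv,\qquad T=\mathrm{tr}\,L^\dagger,\qquad \Phi=QH.$$

For the network problem, $u=\mathbf 1/\sqrt n$ and $v=e_k$. Then $a^2=1/n$, $T=K\!f/n$ and $x^\top L^\dagger x+a^2T=C_1^{-1}(k)$.

A real rational function is called *stable* if it has no pole in $\mathrm{Re}\,s\ge0$ and vanishes at infinity. Integrals run over real $\omega$, with $s=i\omega$. For stable $f$ and $s_0>0$, contour integration gives

$$f(0)=-\frac1\pi\int\frac{\mathrm{Im}f}{\omega}\,d\omega,\qquad f(s_0)=\frac1{2\pi}\int\frac{f\,d\omega}{s_0-i\omega},\qquad \int\frac{\bar f\,d\omega}{s_0-i\omega}=0.\tag{S1}$$

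## Proof of the Ceiling

**The scattering matrix.** For $\mathrm{Re}\,s>0$, the matrix $Z=L/s+Y$ satisfies $Z+Z^*\succeq2I$ and is therefore invertible. Set $S=I-2Z^{-1}=I-2sH$. Then

$$I-S^*S=2(Z^*)^{-1}(Z+Z^*-2I)Z^{-1}\succeq0.\tag{S2}$$

Being rational and bounded, $S$ is a contraction without poles on the closed right half-plane, infinity included. In particular $\|H\|\le1/|s|$ there.

For real $s>0$ and $\theta=Hv$, we have

$$v^\top\theta=\theta^\top L\theta+s\,\theta^\top Y\theta\ge\theta^\top L\theta.$$

Hence $\|Q\theta\|^2=O(1/s)$ as $s\downarrow0$. A pole of the rational function $\Phi$ at $0$ would give faster growth, so $\Phi$ is stable.

If $v=x$, the Cauchy–Schwarz inequality gives $(x^\top\theta)^2\le(x^\top L^\dagger x)(\theta^\top L\theta)$, and so $x^\top\theta\le x^\top L^\dagger x$. Letting $s\downarrow0$, and summing over an orthonormal basis of $u^\perp$, we obtain

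$$x^\top\Phi(0)x\le x^\top L^\dagger x,\qquad \mathrm{tr}\,\Phi(0)\le T.\tag{S3}$$

**A determinant inequality.** For any complex matrix $S$ with $\|S\|\le1$, define

$$D=\det(QS+uv^\top),\quad B=\det S,\quad \sigma=u^\top Sv,\quad \ell=\|v\|^2-\|QSv\|^2-|D|^2.$$

We claim that

$$\ell\ge0,\qquad |\sigma-B\bar D|^2\le(1-|B|^2)\,\ell.\tag{S4}$$

By continuity we may assume $\|S\|<1$. Let $\nu=\mathrm{adj}(S)u$, so that $S\nu=Bu$. The singular values of $\mathrm{adj}(S)$ are products of those of $S$, hence $\|\nu\|\le1$. Since $QS+uv^\top=S+u(v^\top-u^\top S)$, the matrix determinant lemma gives $D=v^\top\nu$.

Consider the inner product $(y,z)=y^*z-(QSy)^*(QSz)$. Because $QS\nu=0$, we have $(v,\nu)=D$ and $(\nu,\nu)\le1$. Moreover $|u^\top Sz|^2\le(z,z)$ for all $z$, so $u^\top Sz=(\rho,z)$ for some $\rho$ with $(\rho,\rho)\le1$.

Take the Gram matrix of $v,\rho,\nu$ and raise its last two diagonal entries to $1$. This gives

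$$\begin{pmatrix}\ell+|D|^2&\bar\sigma&D\\ \sigma&1&B\\ \bar D&\bar B&1\end{pmatrix}\succeq0.$$

The Schur complement of the last entry is positive semidefinite, which proves Eq. (S4).

**The sum rule.** Now let $S=S(s)$. With respect to $u^\perp\oplus\mathbb Ru$,

$$D(s)=\det\begin{pmatrix}I-2s\,\Phi Q&-2s\,\Phi u\\ x^\top&a\end{pmatrix}.$$

Thus $D(0)=a$, and $E=(a-D)/(2s)$ is stable. Expanding the determinant for small $s$ gives

$$E(s)=a\,\mathrm{tr}\,\Phi(s)-x^\top\Phi(s)u+O(s).\tag{S5}$$

The implied constant depends only on $n$, $\|v\|$ and a bound on $\|\Phi(s)\|$.

Insert $QSv=x-2s\Phi v$ and $D=a-2sE$ into the definition of $\ell$. On the imaginary axis,

$$\|\Phi v\|^2+|E|^2+\frac{\ell}{4\omega^2}=-\frac{\mathrm{Im}f}{\omega},\qquad f=x^\top\Phi v+aE.\tag{S6}$$

In $f(0)$, the two terms $\pm a\,x^\top\Phi(0)u$ cancel. By Eq. (S3),

$$f(0)=x^\top\Phi(0)x+a^2\,\mathrm{tr}\,\Phi(0)\le x^\top L^\dagger x+a^2T.$$

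Integrating Eq. (S6) and using Eqs. (S1) and (S4), we find

$$\mathcal R:=x^\top L^\dagger x+a^2T-\frac1\pi\int\|\Phi v\|^2d\omega\ \ge\ \frac1\pi\int\Big(|E|^2+\frac{\ell}{4\omega^2}\Big)d\omega\ \ge0.\tag{S7}$$

For the network problem $\mathcal R=C_1^{-1}(k)-\mathcal V(k)$. This proves Theorem 1.

**Weights.** Let $W=\mathrm{diag}(w_i)$ and $v_j=W^{-1/2}e_j$. Apply Eq. (S7) to $\tilde L=W^{-1/2}LW^{-1/2}$ and $\tilde Y=W^{-1/2}YW^{-1/2}$, with $u\propto W^{1/2}\mathbf 1$ and $v=v_k$. The term $\pi^{-1}\int\|\Phi v\|^2d\omega$ becomes the left side of Eq. (7) divided by $\delta P_0^2$.

We have $a^2=1/\sum_jw_j$ and $\Omega_{kj}=(v_k-v_j)^\top\tilde L^\dagger(v_k-v_j)$. Also $\sum_jw_jv_j\in\ker\tilde L$ and $\sum_jw_jv_jv_j^\top=I$. Hence

$$\frac{\sum_jw_j\Omega_{kj}}{\sum_jw_j}=v_k^\top\tilde L^\dagger v_k+a^2\,\mathrm{tr}\,\tilde L^\dagger,$$

which proves Eq. (7).

## Distance to the Ceiling

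We next show that, for every $s_0>0$,

$$E(s_0)^2\le\frac{1-B(s_0)^2}{4s_0}\,\mathcal R\le\mathcal R\;\mathrm{tr}\,H(s_0).\tag{S8}$$

The argument follows the point-evaluation estimate in de Branges–Rovnyak spaces [10].

The matrix $S(0)$ is a contraction with $QS(0)=Q$, so it fixes $u^\perp$ pointwise. Therefore $\sigma(0)=aB(0)$, and $G=(aB-\sigma)/(2s)$ is stable. Write $B_0=B(s_0)$, which is real. On the imaginary axis,

$$E+B_0\bar G=(1-B_0\bar B)E+B_0\,\frac{\bar\sigma-\bar BD}{2i\omega}.$$

By Eq. (S4) and the Cauchy–Schwarz inequality,

$$|E+B_0\bar G|^2\le\big(1+B_0^2-2B_0\,\mathrm{Re}B\big)\Big(|E|^2+\frac{\ell}{4\omega^2}\Big).$$

By Eq. (S1), $E(s_0)$ is the integral of $(E+B_0\bar G)/[2\pi(s_0-i\omega)]$. A second use of Cauchy–Schwarz, together with Eq. (S7) and Poisson's formula, gives

$$E(s_0)^2\le\frac{\mathcal R}{4\pi}\int\frac{1+B_0^2-2B_0\,\mathrm{Re}B}{s_0^2+\omega^2}\,d\omega=\frac{1-B_0^2}{4s_0}\,\mathcal R.$$

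Finally, $B_0^2$ is the product of the eigenvalues of $S^\top S$ at $s_0$, which lie in $[0,1]$. Hence $1-B_0^2\le\mathrm{tr}(I-S^\top S)\le4s_0\,\mathrm{tr}\,H(s_0)$. This proves Eq. (S8).

## Networks with a Given Total Inertia

From now on $u=\mathbf 1/\sqrt n$ and $v=e_k$. In this section $Y=sM+I$ and $\bar m=u^\top Mu=\mathcal M/n$.

**Upper bound.** With respect to $u^\perp\oplus\mathbb Ru$, the diagonal blocks of $H^{-1}$ are $L+O(s)$ and $s+\bar ms^2$. The off-diagonal blocks are $O(s^2)$. Block inversion gives

$$H(s)=uu^\top/s+L^\dagger-\bar m\,uu^\top+O(s).$$

It follows that $\Phi(0)=L^\dagger$, $E(0)=aT$ and $B(s)=-1+2s(T+\bar m)+O(s^2)$. Letting $s_0\downarrow0$ in Eq. (S8) yields $\mathcal R\ge a^2T^2/(T+\bar m)$, that is,

$$\mathcal V(k)\le L^\dagger_{kk}+a^2\frac{\bar mT}{\bar m+T}.\tag{S9}$$

The right side equals that of Eq. (8).

**Narrow resonances.** Our examples depend on a parameter $\varepsilon\to0$ and have resonances at frequencies $\omega_j$ that are distinct fixed positive multiples of $\varepsilon$. Suppose that, for each real $\eta$,

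$$\omega_j^2\,\|\Phi(i\omega)e_k\|^2\to\frac{A_j}{\eta^2+\Lambda_j^2}\qquad\text{at }\ \omega=\omega_j(1+\omega_j\eta/2),\tag{S10}$$

with $\Lambda_j>0$. The integrand in Eq. (4) is even, and $d\omega=\omega_j^2\,d\eta/2$. For fixed $N$ and small $\varepsilon$, the windows $|\eta|\le N$ and the region $\omega\ge1/N$ are disjoint. Fatou's lemma, followed by $N\to\infty$, gives

$$\liminf_{\varepsilon\to0}\mathcal V(k)\ge\sum_j\frac{A_j}{\Lambda_j}+\frac1\pi\int\liminf_{\varepsilon\to0}\|\Phi e_k\|^2d\omega.\tag{S11}$$

**Matching lower bound.** For $\bar m=0$ take $M=0$ and use Eq. (5). Now let $\bar m>0$.

Put $\alpha=(L^\dagger_{kk})^{1/2}$ and $\phi_2=L^\dagger e_k/\alpha$. Extend $\phi_2$ to a basis $\phi_2,\dots,\phi_n$ of $u^\perp$ with $\phi_i^\top L\phi_j=\delta_{ij}$. Then $\phi_j^\top e_k=\alpha\,\delta_{j2}$, and the numbers $t_j=\|\phi_j\|^2$ sum to $T$.

Write $\theta=c_1u+\sum_{j\ge2}c_j\phi_j$ and define $M$ by

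$$\theta^\top M\theta=\sum_{j\ge2}(\gamma_jc_1+\mu_jc_j)^2,$$

where

$$\gamma_j=\sqrt{\bar m\,t_j/T},\qquad \mu_2=-\gamma_2\,a\,t_2/\alpha,\qquad \mu_j=j/\varepsilon\quad(j\ge3).$$

This matrix is positive semidefinite, and $u^\top Mu=\bar m$.

First fix $\omega\ne0$, and use the coordinates $c_1$, $c_2$ and $z_j=\gamma_jc_1+\mu_jc_j$ for $j\ge3$. In these coordinates the bilinear form $s^2M+sI+L$ has a nondegenerate limit as $\varepsilon\to0$. In the limit the $z_j$ decouple, $Q\theta=c_2\phi_2$, and

$$\begin{pmatrix}\gamma_2^2s^2+s&\gamma_2\mu_2s^2\\ \gamma_2\mu_2s^2&\mu_2^2s^2+t_2s+1\end{pmatrix}\begin{pmatrix}c_1\\c_2\end{pmatrix}=\begin{pmatrix}a\\ \alpha\end{pmatrix}.$$

With $J=\gamma_2^2t_2+\mu_2^2=\gamma_2^2t_2(1+a^2t_2/\alpha^2)$, the solution is

$$c_2=\alpha\,\frac{(J/t_2)\,s+1}{Js^2+(\gamma_2^2+t_2)s+1}.$$

The last term of Eq. (S11) is therefore

$$\frac{t_2}\pi\int|c_2|^2d\omega=\alpha^2t_2\,\frac{J/t_2^2+1}{\gamma_2^2+t_2}=\alpha^2+a^2\frac{\gamma_2^2t_2}{\gamma_2^2+t_2}.$$

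Next take $j\ge3$, $\omega_j=1/\mu_j$ and $\omega$ as in Eq. (S10), and use the coordinates $c_1,\dots,c_n$. All off-diagonal entries of the form are $O(\varepsilon)$. The diagonal entries with index $l\ne1,j$ have nonzero limits, namely $1$ for $l=2$ and $1-l^2/j^2$ otherwise. The block with indices $1,j$ is

$$\omega_j\begin{pmatrix}i&-\gamma_j\\-\gamma_j&it_j-\eta\end{pmatrix}+O(\varepsilon^2),$$

and its forcing is $(a,0)$. Eliminating the other coordinates changes this block by $O(\varepsilon^2)$ and its forcing by $O(\varepsilon)$. Hence

$$\omega_jc_j\to-\frac{a\gamma_j}{t_j+\gamma_j^2+i\eta},$$

while the eliminated coordinates stay bounded. So Eq. (S10) holds with $A_j=a^2\gamma_j^2t_j$ and $\Lambda_j=\gamma_j^2+t_j$.

Equation (S11) now gives

$$\liminf_{\varepsilon\to0}\mathcal V(k)\ge\alpha^2+a^2\sum_{j\ge2}\frac{\gamma_j^2t_j}{\gamma_j^2+t_j}=L^\dagger_{kk}+a^2\frac{\bar mT}{\bar m+T}.$$

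Together with Eq. (S9), this proves Theorem 2(a).

**Small nodal inertia.** By Eq. (S2), $S(i\omega)$ is unitary, so $\|QSv\|^2+|\sigma|^2=\|v\|^2$. From $u^\top(s^2M+sI)H=u^\top$ we obtain $-\sigma=a-2sh$, where $h=s\,u^\top MHv$ is stable and $h(0)=a\bar m$. The computation of Eq. (S6), with $h$ in place of $E$ and $0$ in place of $\ell$, gives

$$\mathcal V(k)=L^\dagger_{kk}+\frac{\bar m}n-\frac1\pi\int|h|^2d\omega.$$

Let $M$ be diagonal with $m_k=0$. For $j\ne k$ we have $(m_js^2+s)H_{jk}=-(LHe_k)_j$. Since $\|H\|\le1/|\omega|$, it follows that $|sH_{jk}|\le\min(1,\|L\|/|\omega|)$. Thus $|h|\le a\mathcal M\min(1,\|L\|/|\omega|)$, and the integral is $O(\mathcal M^2)$. This proves Theorem 2(b).

## Local Devices

**Chains approach the ceiling.** Number the chain $1,\dots,n$ with $k=n$, and let $\beta_j$ be the weight of the edge $(j-1,j)$. Put $M_0=\mathrm{diag}(\kappa^{-1},\dots,\kappa^{-n})$.

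Fix $j\ge2$. In $L-\lambda\kappa^jM_0$, divide each row $i<j$ by $\kappa^{j-i}$ and let $\kappa\to\infty$. The rows $i<j$ tend to $-\lambda e_i^\top$, row $j$ tends to $e_j^\top(L-\lambda I)$, and the other rows tend to those of $L$. The limiting determinant is

$$(-\lambda)^{j-1}(\beta_j-\lambda)\prod_{i>j}\beta_i.$$

It has a simple root at $\lambda=\beta_j$, where the kernel is spanned by the indicator of $\{j,\dots,n\}$.

For large $\kappa$, the problem $L\psi=\zeta^2M_0\psi$ therefore has $n-1$ simple positive eigenvalues $\zeta_j^2\sim\beta_j\kappa^j$. With the normalization $\psi_j^\top L\psi_j=1$ and a suitable sign,

$$\psi_j\to\beta_j^{-1/2}\,\mathbf 1_{\{j,\dots,n\}}\qquad(\kappa\to\infty).$$

Fix such a $\kappa$ and take $Y=\varepsilon^{-2}M_0s+I$. Let $\omega_j=\varepsilon\zeta_j$, with $\omega$ as in Eq. (S10). Then

$$H^{-1}=L-\zeta_j^2M_0+\omega_j\,(iI-\eta\,\zeta_j^2M_0)+O(\varepsilon^2).$$

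The leading matrix is symmetric with kernel $\mathbb R\psi_j$, so $\omega_jH\to\psi_j\psi_j^\top/(i\|\psi_j\|^2-\eta)$. Equation (S11) gives

$$\mathcal W(n)\ge\sum_{j\ge2}(e_n^\top\psi_j)^2\,\frac{\|Q\psi_j\|^2}{\|\psi_j\|^2}\ \xrightarrow{\ \kappa\to\infty\ }\ \sum_{j\ge2}\frac{j-1}{n\beta_j}=\frac1n\sum_i\Omega_{in}.$$

With Theorem 1, this shows that $\mathcal W(n)=C_1^{-1}(n)$.

**All other cases have a gap.** For each node $z$, define

$$\Gamma_{kz}=L^\dagger_{kz}+\frac Tn=\frac1n\sum_j(e_k-e_j)^\top L^\dagger(e_z-e_j).$$

The $j$th summand is the potential at $k$ when a unit current enters at $z$ and node $j$ is grounded. By the maximum principle it is nonnegative, and it is positive if some path from $k$ to $z$ avoids $j$.

If $\Gamma_{kz}=0$, a path from $k$ to $z$ with the fewest edges must therefore contain every node. Such a path has no chords, so the network is a chain ending at $k$. In every other case $g=\min_z\Gamma_{kz}$ is positive.

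Assume $g>0$, and let $Y=\mathrm{diag}(y_i)$ be admissible. On the positive axis $y_i\ge1$, and $s\sum_iy_i(s)$ runs continuously from $0$ to $\infty$. Given $\delta>0$, choose $s_0$ at which this function equals $\delta$. Then $s_0\le\delta/n$, and $p_i=s_0y_i(s_0)/\delta$ defines a probability vector.

Block inversion and the identity $\Phi=L^\dagger LH$ give

$$H(s_0)=[L+\delta\,\mathrm{diag}(p)]^{-1}=\delta^{-1}\mathbf 1\mathbf 1^\top+O(1),\qquad \Phi(s_0)=L^\dagger(I-p\mathbf 1^\top)+O(\delta).$$

For small $\delta$, the implied constants depend only on $L$. By Eq. (S5),

$$E(s_0)=\sqrt n\sum_zp_z\Gamma_{kz}+O(\delta)\ge\sqrt n\,g-O(\delta).$$

Fix $\delta$, depending only on $L$ and $k$, so small that $E(s_0)\ge\sqrt n\,g/2$ and $\mathrm{tr}\,H(s_0)\le2n/\delta$. Equation (S8) then gives

$$C_1^{-1}(k)-\mathcal V(k)\ge\delta g^2/8$$

for every local admissible $Y$. This completes the proof of Theorem 3. ∎
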